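\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\title{\bf Sharp limits for dating the regimes of a Markov-switching dynamic matrix factor model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many dates must be assigned to the wrong regime in the Markov-switching dynamic matrix factor (Ms-DMF) model. Existing theory answers none, under a separation condition that the Gaussian state equation violates. We find the asymptotic minimax distribution of the number of errors, for unknown loadings that may be strong or weak. For $n$ matrices of size $p\times q$ with $p\ge q$ and signal strength $\lambda$, it is Poisson with mean
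\[
\kappa\, n\left(\frac1{\lambda^2}+\frac{p}{n\lambda^4}\right)^{d/2},
\]
provided the bracket tends to zero and $n\lambda^2\gg\sqrt{pq}$. When this mean diverges, the number of errors concentrates at it. The integer $d$ is determined by the row and column directions that the regimes share, and $\kappa$ is explicit. If $n\lambda^2\ll\sqrt{pq}$, the data carry no information on the regimes. One procedure attains the bound, in polynomial time for almost all intercepts. With pervasive factors, the regime path is therefore recoverable if and only if $n=o((pq)^{d/2})$. With weak factors and $d\ge2$, it is recoverable at some sample length if and only if $\lambda^{d+2}\gg p$, whereas the vectorized model needs $\lambda^{d+2}\gg pq$.
\end{abstract}

\noindent{\it Keywords:} Matrix time series, Markov switching, Exact recovery, Weak factors, Poisson limit

\section{Introduction}

Matrix factor models describe a large matrix time series by a few row and column directions \citep{WLC19,YHKZ22,HKYZZ24}. \citet{YXKG25} introduced the Ms-DMF model, in which these directions and the autoregression of the factors switch with a hidden Markov chain. Vector models with switching loadings were studied by \citet{LC16}, \citet{UW24} and \citet{BM25}. A main output of all these models is a chronology of regimes.

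Theorem 2 of \citet{YXKG25}, which follows \citet{UW24}, says that the entire chronology is correct with probability tending to one. When all moments exist, the sample may be as long as any power of $pq$. The theorem assumes that at every date the common component is far from the loading spaces of the other regimes. However, the Ms-DMF model also specifies how the factors move, and a Gaussian autoregression keeps returning to the places where two loading spaces meet. This raises the question studied here. How many dates must be wrong under the model's own dynamics, and how long a path can be recovered?

We answer it with a lower bound and a procedure that agree in limit law, including the constant. Each part of the model has a separate role. The Kronecker overlap of the regimes gives the exponent. The matrix structure lowers the cost of unknown loadings from $pq$ to $\max(p,q)$, above a barrier at $n\lambda^2\asymp\sqrt{pq}$. The autoregression and the transition probabilities affect only the constant. Generic intercepts allow the barrier to be reached in polynomial time. Vector models are the case $q=1$, and to our knowledge the limit law is new there too, even for pervasive factors.

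Two other lines of work are close to ours. For one observation from a mixture of \emph{known} low-rank Gaussians, \citet{NRC15} and \citet{HQC16} show that the classification error decays as a power of the noise level. The latter give a Bhattacharyya bound whose exponent is set by the intersection of the subspaces, so the exponent $d$ originates there. For mixtures that differ in their \emph{means}, \citet{N22} finds the sharp recovery threshold through an effective signal-to-noise ratio of the form used below, and \citet{KN26} obtain a sharp threshold for two-state Gaussian hidden Markov models. Those thresholds are logarithmic. Our classes are unknown intersecting subspaces visited by a dependent process, and the threshold is polynomial.

Section 2 states the model and the problem, and Section 3 describes the procedure. Section 4 gives the assumptions and results. Section 5 works out two examples, and Section 6 concludes. All proofs are in the Supplementary Material.

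We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projection on a subspace $W$ is $P_W$. A random matrix is \emph{white} if its entries are i.i.d.\ $N(0,1)$. Limits are taken as $n\to\infty$, with $p,q,\lambda$ varying along the sequence. The positive constant $c_0$ may change from line to line, and w.p.a.1 means with probability approaching one.

\section{The Model and the Dating Problem}

The Ms-DMF model is
\begin{equation}\label{model}
Y_t=R_{s_t}F_tC_{s_t}^\top+E_t,\qquad
F_t=B_{s_t}+\Phi_{s_t}F_{t-1}\Gamma_{s_t}^\top+\epsilon_t,\qquad t\in[n],
\end{equation}
where $Y_t\in\R^{p\times q}$, $F_t\in\R^{k_1\times k_2}$, and $(s_t)$ is a Markov chain on $[M]$, $M\ge2$, with transition probabilities $p_{ij}$. Put $r=k_1k_2$. After transposing if necessary, $p\ge q$.

\subsection{The core representation}

Let $a$ and $b$ be the dimensions spanned by all row loadings and all column loadings. We separate the strength, the orientation and the relative position of the regimes by writing
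\[
R_k=\sqrt\lambda\,U\bar R_k,\qquad C_k=\sqrt\lambda\,V\bar C_k ,
\]
with fixed $\bar R_k\in\R^{a\times k_1}$ and $\bar C_k\in\R^{b\times k_2}$. The unknown orientation $(U,V)$ lies in
\[
\Theta_n=\{(U,V)\in\R^{p\times a}\times\R^{q\times b}:\ \|U^\top U-I\|\le n^{-1/4},\ \|V^\top V-I\|\le n^{-1/4}\}.
\]
Thus
\begin{equation}\label{core}
Y_t=\lambda UX_tV^\top+E_t,\qquad X_t=\bar R_{s_t}F_t\bar C_{s_t}^\top .
\end{equation}
The pervasive factors of \citet{YXKG25} correspond to $\lambda^2\asymp pq$.

\textbf{Remark 1} Assumption B(2) of \citet{YXKG25} bounds the distance from $R_kF_tC_k^\top/\sqrt{pq}$ to the other loading spaces away from zero, uniformly in $t$. With Gaussian innovations, $F_t$ is ergodic and has a positive density. Hence $\min_{t\le n}\|F_t\|\to0$ almost surely, and that assumption fails.

\subsection{The dating problem}

For an estimated path $\widehat s$, let $L(\widehat s)=\min_\varpi\#\{t:\varpi(\widehat s_t)\ne s_t\}$, where $\varpi$ runs over the permutations of $[M]$. We study
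\[
\mathcal P_n(y)=\sup_{\widehat s}\ \inf_{(U,V)\in\Theta_n}\PP\{L(\widehat s)\le y\}.
\]
The supremum includes randomized rules that know every parameter except $(U,V)$. The path is \emph{recoverable} if $\mathcal P_n(0)\to1$.

The answer depends on the \emph{separation dimension}
\[
d=\min_{j\ne k}d_{jk},\qquad
d_{jk}=k_1k_2-\dim(\col\bar R_j\cap\col\bar R_k)\cdot\dim(\col\bar C_j\cap\col\bar C_k),
\]
and on the \emph{effective strength} $\rho>0$, given by
\[
\rho^2=\frac{n\lambda^4}{p+n\lambda^2}.
\]

\section{Estimation}

The procedure compresses each $Y_t$ to an $a\times b$ matrix and then dates the compressed series. Its inputs are the integers $M,r,a,b$, the noise variance, which we scale to one, and a splitting level $\alpha\in(0,1)$.

\subsection{Compression}

For a series $Y=(Y_t)$ and a $q\times b$ matrix $\widetilde V$ with orthonormal columns, write $Y[\widetilde V]=(Y_1\widetilde V,\dots,Y_n\widetilde V)\in\R^{p\times nb}$.

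\textbf{Step 1 [Splitting].} Draw independent white matrices $E_t^\circ$ and set
\[
Y_t'=\alpha Y_t+\sqrt{1-\alpha^2}\,E_t^\circ,\qquad Y_t''=\sqrt{1-\alpha^2}\,Y_t-\alpha E_t^\circ .
\]
This standard device gives two copies of (\ref{core}) with independent noise and strengths $\lambda'=\alpha\lambda$ and $\lambda''=\sqrt{1-\alpha^2}\,\lambda$. Let $Q[\widetilde V]\in\R^{nb\times a}$ contain the $a$ leading right singular vectors of $Y'[\widetilde V]$. The $b\times a$ blocks of such a matrix $Q$ are written $Q_1,\dots,Q_n$.

\textbf{Step 2 [Column space].} Compute $\widehat V$ in one of two ways.
\begin{itemize}
\item[(a)] Maximize $\|Y'[\widetilde V]Q[\widetilde V]\|_F$ over $\widetilde V$.
\item[(b)] Let $\widetilde V$ contain the $b$ leading right singular vectors of $\sum_tY_t'$, and let $Q=Q[\widetilde V]$. Stack the matrices $Q^\top Y'[\widetilde V]^\top Y_t'-pQ_t^\top\widetilde V^\top$ into an $na\times q$ matrix, and take its $b$ leading right singular vectors.
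\end{itemize}
Version (a) is the least squares fit of one matrix factor model \citep{HKYZZ24}. Version (b) is a projection step in the spirit of \citet{YHKZ22}, started from the sample mean and corrected for bias.

\textbf{Step 3 [Scores].} With $Q=Q[\widehat V]$, $\widehat U=Y''[\widehat V]Q$ and $S=(\widehat U^\top\widehat U)^{1/2}$, set
\[
z_t=\vc\{S^{-1}(\widehat U^\top Y_t''\widehat V-pQ_t^\top)\}\in\R^{ab}.
\]
The subtracted term plays the role of the diagonal deletion in \citet{N22}. The matrix $\widehat U$ need not estimate the row space consistently.

\subsection{Dating}

\textbf{Step 4 [Preliminary labels].} Among subspaces spanned by $r$ of the $z_t$, choose $\widetilde W_1,\dots,\widetilde W_M$ to minimize $\sum_t\min_k\dist(z_t,\widetilde W_k)^2$. Let $\widetilde s_t$ be the index of the subspace nearest to $z_t$.

\textbf{Step 5 [Refitting].} Let $\widehat W_k$ be the leading $r$-dimensional eigenspace of $\sum_{\widetilde s_t=k}z_tz_t^\top$, and put $z_t^k=P_{\widehat W_k}z_t$. Over the dates with $(\widetilde s_{t-1},\widetilde s_t)=(i,k)$, regress $z_t^k$ on a constant and $z_{t-1}^i$. The fitted mean and residual covariance define a Gaussian conditional density on $\widehat W_k$. Let $\widehat\psi_{ik}$ be this density multiplied by the empirical transition probability from $i$ to $k$.

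\textbf{Step 6 [Final labels].} Keep $\widetilde s_1$ and $\widetilde s_n$. For $1<t<n$, with $i=\widetilde s_{t-1}$ and $l=\widetilde s_{t+1}$, set
\begin{equation}\label{rule}
\widehat s_t=\arg\max_k\ \widehat\psi_{ik}(z_{t-1}^i,z_t^k)\,\widehat\psi_{kl}(z_t^k,z_{t+1}^l)\,\exp\{-\tfrac12\|z_t-z_t^k\|^2\}.
\end{equation}

With version (b), the running time is polynomial in $(n,p,q)$, because $M$ and $r$ are fixed. The search in Step 4 may be replaced by any fit of $M$ subspaces of dimension $r$ whose objective is at most $c_0n$ w.p.a.1.

\section{Assumptions and asymptotic results}

\subsection{Assumptions}

\textbf{Assumption A.} The chain $(s_t)$ is stationary with marginal law $(\pi_k)$, and all $p_{ij}$ are fixed and positive.

\textbf{Assumption B.} Each $\bar R_k$ and $\bar C_k$ has full column rank. The matrices $(\bar R_1,\dots,\bar R_M)$ and $(\bar C_1,\dots,\bar C_M)$ have ranks $a$ and $b$, and $d\ge1$.

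\textbf{Assumption C.} The parameters $B_k,\Phi_k,\Gamma_k$ and $\sigma_\epsilon>0$ are fixed, with $\|\Phi_k\|\|\Gamma_k\|<1$. The process $(F_t)$ is the stationary solution of (\ref{model}).

\textbf{Assumption D.} The matrices $E_t$ and $\epsilon_t/\sigma_\epsilon$ are white, mutually independent, and independent of $(s_t)$.

\textbf{Assumption E.} $(\E X_t)\bar C_k\ne0$ for every $k\in[M]$.

The condition $d\ge1$ only says that the loading spaces are distinct. Assumption C gives $F_t$ moments of all orders. Assumption D is the Gaussian model behind the quasi-likelihood of \citet{YXKG25}.

Assumption E is needed only for Step 2(b), and it holds for Lebesgue-almost all intercepts. Indeed, the means $m_k=\E[F_tI_{(s_t=k)}]$ depend linearly on $(B_k)$ and satisfy $m_k=\pi_kB_k+\Phi_k(\sum_ip_{ik}m_i)\Gamma_k^\top$. So $(B_k)\mapsto(m_k)$ is a bijection. Finally, $(\E X_t)\bar C_k=\sum_j\bar R_jm_j\bar C_j^\top\bar C_k$ is a nonzero linear function of $(m_j)$.

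\subsection{Asymptotic results}

We first define the constant. Passing to subsequences, suppose that $p/(p+n\lambda^2)\to\theta\in[0,1]$. The matrix $\Omega=\E X_tX_t^\top$ is positive definite. Put
\[
H=\{\theta I+(1-\theta)\Omega\}^{-1/2}\Omega^{1/2},\qquad x_t=\vc(HX_t),\qquad W_k=\col(\bar C_k\otimes H\bar R_k).
\]
Then $\dim(W_j\cap W_k)=r-d_{jk}$, and $H=I$ when $\theta=0$. The process $\omega_t=(s_t,x_t)$ is a Markov chain on $\{(k,x):x\in W_k\}$. Let $\Pi$ be its stationary law and $\psi(\omega,\omega')$ its transition density with respect to Lebesgue measure on each $W_k$. Thus $\psi((i,x),(k,\cdot))$ is $p_{ik}$ times a nondegenerate Gaussian density on $W_k$, with mean affine in $x$.

Let $\mathcal D$ be the set of distinct subspaces $W_j\cap W_k$ of dimension $r-d$. For $D\in\mathcal D$, let $I_D=\{k:D\subset W_k\}$. For $k\in I_D$, $x\in D$ and $z\in D^\perp$, define
\[
g_k(\omega,x,\omega',z)=\psi(\omega,(k,x))\,\psi((k,x),\omega')\,(2\pi)^{-(ab-r)/2}e^{-\dist(z,W_k)^2/2},
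\]
and set
\begin{equation}\label{kappa}
\kappa=\sum_{D\in\mathcal D}\int\Big(\sum_{k\in I_D}g_k-\max_{k\in I_D}g_k\Big)\,\Pi(\mathrm d\omega)\,\mathrm dx\,\mathrm d\omega'\,\mathrm dz,
\qquad \mu_n=\kappa\,n\rho^{-d}.
\end{equation}
If $D=\{0\}$, then $\mathrm dx$ is a unit mass. Lemma \ref{finite} shows that $0<\kappa<\infty$.

\begin{theorem}\label{lower}
\textbf{(Lower bound)} Let Assumptions A--D hold and $\rho\to\infty$.

(1) If $\mu_n\to\mu<\infty$, then $\limsup\mathcal P_n(j)\le\PP\{\Poi(\mu)\le j\}$ for each integer $j\ge0$.

(2) If $\mu_n\to\infty$, then $\mathcal P_n(c\mu_n)\to0$ for each $c<1$.

When $\theta=0$, these bounds hold even if $U$ and $V$ are known matrices with orthonormal columns.
\end{theorem}

\begin{theorem}\label{upper}
\textbf{(Attainment)} Let Assumptions A--D hold, $\rho\to\infty$ and $n\lambda^2/\sqrt{pq}\to\infty$. Choose $\alpha\to0$ so slowly that
\begin{equation}\label{alpha}
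\alpha^2n\lambda^2\big/\{\sqrt{p(n+q)}+n\}\to\infty,
\end{equation}
which the two rate conditions allow. Compute $\widehat s$ with Step 2(a), or with Step 2(b) if Assumption E holds. Then, uniformly over $\Theta_n$:

(1) if $\mu_n\to\mu<\infty$, then $\liminf\PP\{L(\widehat s)\le j\}\ge\PP\{\Poi(\mu)\le j\}$ for each integer $j\ge0$;

(2) if $\mu_n\to\infty$, then $\PP\{L(\widehat s)\le c\mu_n\}\to1$ for each $c>1$.
\end{theorem}

Together, the theorems give $\mathcal P_n(j)\to\PP\{\Poi(\mu)\le j\}$. In particular, the best probability of dating every period correctly tends to $e^{-\mu}$. Errors occur when $x_t$ passes within a distance of order $1/\rho$ of some $D\in\mathcal D$, which happens at a rate of order $\rho^{-d}$. The next result shows that the extra rate condition in Theorem \ref{upper} has the right order.

\begin{theorem}\label{barrier}
\textbf{(Information barrier)} Let Assumptions A--D hold and $n\lambda^2/\sqrt{pq}\to0$. Draw $U$ and $V$ independently and uniformly among matrices with orthonormal columns. Then the joint law of the path and the data is within $o(1)$, in total variation, of the law under which the data are white noise independent of the path. Consequently, $\mathcal P_n(cn)\to0$ for each $c<1-\max_k\pi_k$.
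\end{theorem}

When $p\asymp q$ and $\lambda\to\infty$, this is an all-or-nothing transition. If $n\lambda^2\ll p$, no rule improves on always guessing the most frequent regime. If $n\lambda^2\gg p$, the procedure does as well as the best rule that knows all parameters.

\begin{corollary}\label{exact}
\textbf{(Exact recovery)} Let Assumptions A--D hold.

(1) The path is recoverable if $n\rho^{-d}\to0$ and $n\lambda^2/\sqrt{pq}\to\infty$. It is not recoverable if $n\rho^{-d}\not\to0$ or $n\lambda^2/\sqrt{pq}\to0$.

(2) If $\lambda^2\asymp pq$, the path is recoverable if and only if $n=o((pq)^{d/2})$.

(3) Let $d\ge2$ and fix a sequence $(p,q,\lambda)$. Some choice of $n\to\infty$ makes the path recoverable if and only if $\lambda^{d+2}/p\to\infty$.
\end{corollary}

Uniformly consistent smoothed probabilities would recover the path. So without their Assumption B(2), the conclusion of Theorem 2(1) of \citet{YXKG25} fails for every estimator once $n$ is of order $(pq)^{d/2}$.

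Part (3) measures the value of the matrix structure. The unrestricted vector model is the case $(pq,1,r,1)$ of $(p,q,k_1,k_2)$, with the same $d$. It therefore requires $\lambda^{d+2}/(pq)\to\infty$.

\section{Examples}

\subsection{Two row and two column factors}

Let $M=k_1=k_2=2$ and $p=q$, the shape used in the simulations of \citet{YXKG25}. If the regimes share no row direction, then $d=4$. If they share exactly one row direction and one column direction, then $d=3$. If they share one row direction and the whole column space, then $d=2$. With pervasive factors, the critical sample lengths are $p^4$, $p^3$ and $p^2$.

Now take $d=4$ and $\lambda=p^\gamma$. The path is recoverable in the window $p^{1-2\gamma}\ll n\ll p^{4\gamma}$. A much shorter sample does not reveal the loadings, and a much longer one contains ambiguous dates. The window is nonempty for $\gamma>1/6$, while the vectorized model needs $\gamma>1/3$.

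\subsection{The trade network specification}

The trade application of \citet{YXKG25} has $M=2$, $(k_1,k_2)=(2,1)$ and different import hubs in the two regimes, so $d=2$. As an idealization, let $\theta=0$, let each $\bar R_k$ and $\bar C_k$ have orthonormal columns, and let $\bar C_1\perp\bar C_2$. Write $\varphi$ for the density of $\epsilon_t$, and put $w_{kl}=p_{s_0k}\,p_{kl}\,\varphi(B_k+\Phi_kF_0\Gamma_k^\top)$.

Polar coordinates in $W_1$ and $W_2$ reduce the $z$-integral in (\ref{kappa}) to $2\pi\int_0^\infty\!\int_0^\infty\min(w_{1l}e^{-u},w_{2l}e^{-v})\,\mathrm du\,\mathrm dv$. Hence the optimal number of errors has the Poisson parameter
\[
\mu_n\sim\frac{2\pi n}{\lambda^2}\sum_{l=1}^2\E\Big[\min(w_{1l},w_{2l})\Big(2+\Big|\log\frac{w_{1l}}{w_{2l}}\Big|\Big)\Big].
\]
With pervasive factors, this is of order $n/(pq)$.

\section{Conclusions and Discussions}

Under its own dynamics, the Ms-DMF model produces dates that no method can classify reliably. We have found the sharp law of the resulting errors and a procedure that attains it without knowing the loadings or the dynamic parameters.

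The results assume Gaussian white noise of known variance and known dimensions $M,r,a,b$. They do not cover the critical range $n\lambda^2\asymp\sqrt{pq}$. Without Assumption E we rely on a global least squares fit. The computational gap in tensor SVD \citep{ZX18} suggests that no fast method reaches the barrier when the mean is zero, but we do not prove this.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix
\numberwithin{equation}{section}

\section{Details for ambiguous dates}

In Sections A--C we have $\rho\to\infty$. Let $\xi_t$ be i.i.d.\ $N(0,I_{ab})$, independent of $(\omega_t)$, and let $\mathcal F_t=\sigma(\omega_v,\xi_v:v\le t)$. Define
\[
\delta_t=\min_{j\ne s_t}\dist(x_t,W_j),\qquad \beta_t=1+\|x_t\|+\|\xi_t\|,\qquad \beta_t^*=\beta_{t-1}+\beta_t+\beta_{t+1}.
\]
Since $\psi>0$, the chain $(\omega_t)$ is irreducible and aperiodic. It therefore converges to $\Pi$ in total variation from $\Pi$-almost every state \citep[Theorem 1]{T94}. In particular it is ergodic, and
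\begin{equation}\label{mix}
\sup_{|h|\le1}|\mathrm{Cov}\{h(\omega_0),h(\omega_t)\}|\to0\qquad(t\to\infty).
\end{equation}

\begin{lemma}\label{small}
(1) For $j\ne k$ and $y>0$, $\PP\{s_t=k,\ \dist(x_t,W_j)\le y\mid\mathcal F_{t-1}\}\le c_0y^{d_{jk}}$.

(2) For fixed $c,\ell\ge0$, $\E[(\beta_t^*)^\ell I_{(\rho\delta_t\le c\beta_t^*)}]=O(\rho^{-d})$.
\end{lemma}

\begin{proof}
Given $\mathcal F_{t-1}$ and $s_t=k$, the vector $(I-P_{W_j})x_t$ is an affine function of $\epsilon_t$. Its linear part is fixed and has rank $d_{jk}$. This proves (1).

For (2), we have $\beta_t^*\le c_0(\gamma+\|\epsilon_t\|_F)$, where $\gamma=1+\|x_{t-1}\|+\|\epsilon_{t+1}\|_F+\sum_{|v-t|\le1}\|\xi_v\|$ has all moments. Condition on $\gamma$, $\omega_{t-1}$ and $s_t=k$, which are jointly independent of $\epsilon_t$. On the shell $i\le\|\epsilon_t\|_F<i+1$, the event $\rho\dist(x_t,W_j)\le c\beta_t^*$ confines $\epsilon_t$ to a set of volume at most $c_0(i+1)^r\{(\gamma+i)/\rho\}^{d_{jk}}$. The density there is at most $c_0e^{-i^2/(2\sigma_\epsilon^2)}$. Multiply by $c_0(\gamma+i)^\ell$, sum over $i$ and $j$, and take expectations.
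\end{proof}

\begin{lemma}\label{poisson}
Let $A_t=\{(\omega_{t-1},\omega_t,\xi_t,\omega_{t+1})\in\mathsf A_n\}$ satisfy $A_t\subset\{\rho\delta_t\le c\}$ for a fixed $c$. Let $N=\sum_{t=1}^mI_{A_t}$, where $m\to\infty$.

(1) If $m\rho^{-d}$ is bounded, then $\PP(N\le j)-\PP\{\Poi(\E N)\le j\}\to0$ for each $j$.

(2) If $m\rho^{-d}\to\infty$, then $N-\E N=o_p(m\rho^{-d})$.
\end{lemma}

\begin{proof}
(1) The variable $a_t=\PP(A_t\mid\mathcal F_{t-1})$ is a function of $\omega_{t-1}$, and $a_t\le c_0\rho^{-d}$ by Lemma \ref{small}. By (\ref{mix}), $\sum_{t\le m}a_t-\E N\to0$ in probability. Fix $\zeta\in[0,1]$ and put
\[
\Delta_t=(1-\zeta I_{A_t})e^{\zeta a_t}-1,\qquad \Lambda_t=\prod_{1\le v\le t}(1+\Delta_v),
\]
with $\Delta_0=0$ and empty products equal to one. The $\Lambda_t$ are uniformly bounded, and
\[
\Lambda_t-\Lambda_{t-1}=\Lambda_{t-2}\Delta_t+\Lambda_{t-2}\Delta_{t-1}\Delta_t .
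\]
Here $\Lambda_{t-2}$ is $\mathcal F_{t-1}$-measurable and $\E(\Delta_t\mid\mathcal F_{t-1})=O(\rho^{-2d})$. Also $|\Delta_t|\le c_0(I_{(\rho\delta_t\le c)}+\rho^{-d})$, so two uses of Lemma \ref{small}(1) give $\E|\Delta_{t-1}\Delta_t|=O(\rho^{-2d})$. Thus $\E\Lambda_m=1+O(m\rho^{-2d})\to1$. It follows that $\E(1-\zeta)^N-e^{-\zeta\E N}\to0$, which proves (1).

(2) Cut $[m]$ into windows of length $\lceil\tau\rho^d\rceil$, leaving a remainder whose count has bounded mean. By (1), each window count $N'$ satisfies
\[
\E|N'-\E N'|=2\E(\E N'-N')_+\le c_0\sqrt\tau+o(1).
\]
Hence $\E|N-\E N|\le m\rho^{-d}\{c_0\tau^{-1/2}+o(1)\}$. Let $\tau\to\infty$.
\end{proof}

\begin{lemma}\label{finite}
$0<\kappa<\infty$.
\end{lemma}

\begin{proof}
The integrand in (\ref{kappa}) is positive and at most $\sum_{j<k}\sqrt{g_jg_k}$. For distinct $j,k\in I_D$, we have $W_j\cap W_k=D$ by the minimality of $d$. So $\dist(z,W_j)^2+\dist(z,W_k)^2$ is positive definite on $D^\perp$, and the $z$-integral is finite. For the other variables, use the Cauchy--Schwarz inequality with $\int\psi((k,x),\omega')\,\mathrm d\omega'=1$ and $\sup_\omega\int_D\psi(\omega,(k,x))\,\mathrm dx<\infty$.
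\end{proof}

We will also use the following identity. If $\phi$ is the standard normal density on $D^\perp$ and $k\in I_D$, then
\begin{equation}\label{conv}
\int_{W_k\cap D^\perp}\phi(z-u)\,\mathrm du=(2\pi)^{-(ab-r)/2}e^{-\dist(z,W_k)^2/2}.
\end{equation}

\section{Details for Theorem 1}

\begin{proof}
Step (1): \emph{A prior.} Fix $V$ with orthonormal columns, so that the matrices $Y_tV$ are sufficient. If $\theta=0$, fix such a $U$ as well. If $\theta>0$, draw the entries of $U$ independently from $N(0,1/p)$. In that case $p/n\to\infty$, because $\lambda\ge\rho\to\infty$, and so $(U,V)\in\Theta_n$ w.p.a.1. It suffices to bound probabilities averaged over this prior.

Step (2): \emph{Side information.} Fix $K\ge1$ and an interval $\mathcal T\subset\{2,\dots,n-1\}$ with $|\mathcal T|\rho^{-d}\to\tau\in(0,\infty)$. For $D\in\mathcal D$, let
\[
D_K=\{x\in D:\ \|x\|\le K,\ \dist(x,W_j)\ge1/K\text{ for all }j\notin I_D\}.
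\]
As $K\to\infty$, these sets exhaust $D$ up to a null set. Two different sets $I_D$ share at most one index, so the corresponding sets $D_K$ are at least $1/K$ apart. For large $n$, each point of the tube
\[
\mathsf B=\{(k,x+u/\rho):\ D\in\mathcal D,\ k\in I_D,\ x\in D_K,\ u\in W_k\cap D^\perp,\ \|u\|\le K\}
\]
therefore has unique coordinates $(D,k,x,u)$.

Call $t\in\mathcal T$ \emph{hidden} if $\omega_t\in\mathsf B$ and $\omega_{t-1},\omega_{t+1}\notin\mathsf B$. The set $\cJ$ of hidden dates has size $O_p(1)$ by Lemma \ref{small}. Reveal $\cJ$, the states $\omega_t$ for $t\notin\cJ$, and the coordinates $(D,x)$ for $t\in\cJ$. Hidden dates are not adjacent. By the Markov property, the pairs $(s_t,u_t)$, $t\in\cJ$, are conditionally independent, with densities proportional to
\begin{equation}\label{bridge}
\psi(\omega_{t-1},(k,x+u/\rho))\,\psi((k,x+u/\rho),\omega_{t+1})\,I_{(\|u\|\le K)} .
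\end{equation}

Step (3): \emph{Reduction to a Gaussian shift.} We claim that the data can be simulated from the side information and $(u_t+\xi_t)_{t\in\cJ}$, up to a total variation error that is $o_p(1)$ uniformly in the hidden values. Let $\bX_\cJ$ contain the hidden $X_t$ side by side, and let $\bX_\cJ^0$ be its known value when all $u_t=0$. If $\theta=0$, a sufficient statistic is $\lambda(\bX_\cJ-\bX_\cJ^0)$ plus white noise. The claim then follows from $H=I$ and $\lambda/\rho\to1$.

Let $\theta>0$. The law of the data outside $\cJ$ does not depend on the hidden values. Given these data, the rows of $U$ are independent Gaussian vectors with covariance
\[
\Sigma=\Big(pI+\lambda^2\sum_{t\notin\cJ}X_tX_t^\top\Big)^{-1}.
\]
Write $\bar U$ for the posterior mean. Given the side information, the rows of $\bar U$ are i.i.d.\ $N(0,p^{-1}I-\Sigma)$. Since $p\to\infty$ and $n^{-1}\sum_{t\notin\cJ}X_tX_t^\top\to\Omega$ in probability,
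\begin{equation}\label{Hn}
\lambda^2\rho^{-2}\,\bar U^\top\bar U=\lambda^2\rho^{-2}(I-p\Sigma)+o_p(1)=H^2+o_p(1).
\end{equation}
Given also the hidden values, the matrix $(Y_tV)_{t\in\cJ}$ has mean $\lambda\bar U\bX_\cJ$. Its rows are independent and Gaussian, with covariance $\Xi=I+\lambda^2\bX_\cJ^\top\Sigma\bX_\cJ$. Let $\Xi_0$ be the value of $\Xi$ at $\bX_\cJ^0$. Both matrices dominate $I$, so replacing $\Xi$ by $\Xi_0$ costs a symmetrized Kullback--Leibler divergence of
\[
\frac p2\mathrm{Tr}\{\Xi^{-1}(\Xi-\Xi_0)\Xi_0^{-1}(\Xi-\Xi_0)\}\le\frac p2\|\Xi-\Xi_0\|_F^2
=O_p\Big(\frac{p\lambda^4}{(p+n\lambda^2)^2\rho^2}\Big)=O_p(n^{-1}).
\]
After this replacement, the data can be generated by adding independent noise of known law to a white-noise observation of $\lambda\bar U\bX_\cJ$. For that observation, a sufficient statistic is $\lambda(\bar U^\top\bar U)^{1/2}(\bX_\cJ-\bX_\cJ^0)$ plus white noise. By (\ref{Hn}), its vectorized mean is within $o_p(1)$ of $(u_t)_{t\in\cJ}$. This proves the claim.

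Step (4): \emph{Errors in a window.} In the shift experiment, the hidden labels are independent under the posterior. The error count of any rule is thus stochastically at least that of the rule which takes the posterior mode at each hidden date. Let $A_t$ be the event that $t$ is hidden and this rule errs there.

The component of $\xi_t$ along $D$ is uninformative, and the substitution $x_t=x+u/\rho$ has Jacobian $\rho^{-d}$. Hence $\rho^d\PP(A_t)$ is given by (\ref{kappa}), with $g_k$ replaced by the integral of (\ref{bridge}) against $\phi(z-u)\,\mathrm du$, and with the integration restricted to $x\in D_K$ and $\omega,\omega'\notin\mathsf B$. Almost everywhere, these functions converge to
\[
g_k^K=I_{(x\in D_K)}\,\psi(\omega,(k,x))\,\psi((k,x),\omega')\int_{u\in W_k\cap D^\perp,\ \|u\|\le K}\phi(z-u)\,\mathrm du .
\]
Let $\kappa_K$ be the constant (\ref{kappa}) formed from the $g_k^K$. Fatou's lemma gives $\liminf\rho^d\PP(A_t)\ge\kappa_K$. The function ``sum minus maximum'' is nondecreasing in each argument, so $\kappa_K\uparrow\kappa$ by (\ref{conv}) and monotone convergence. By Lemma \ref{poisson}, the number $N_{\mathcal T}$ of wrong labels in $\mathcal T$ satisfies
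\begin{equation}\label{window}
\limsup\PP(N_{\mathcal T}\le j)\le\PP\{\Poi(\tau\kappa_K)\le j\}.
\end{equation}
This holds for every sequence of windows and rules, including rules that use the side information.

Step (5): \emph{Conclusion.} For part (1), we may assume $\mu>0$. Take $\mathcal T=\{2,\dots,n-1\}$, and relabel $\widehat s$ by the permutation that agrees best with the revealed labels. W.p.a.1 every regime has more than $2j$ revealed dates. On that event, $L(\widehat s)\le j$ implies that the relabelled path has at most $j$ errors. Apply (\ref{window}) and let $K\to\infty$.

For part (2), fix a rule that uses no side information, so that (\ref{window}) holds with $\kappa$ in place of $\kappa_K$. Cut the sample into windows of length $\lceil\tau\rho^d\rceil$. Uniformly over windows, $\E(\tau\kappa-N_{\mathcal T})_+\le\sqrt{\tau\kappa}+o(1)$. The total number $N$ of wrong labels therefore satisfies
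\[
\E(\mu_n-N)_+\le\mu_n\{(\tau\kappa)^{-1/2}+o(1)\}.
\]
Letting $\tau\to\infty$ gives $\PP(N\le c\mu_n)\to0$ for $c<1$. Apply this to each of the $M!$ relabellings of $\widehat s$.
\end{proof}

\section{Details for Theorem 2}

We work along an arbitrary sequence $(U,V)\in\Theta_n$, which gives the uniformity. For a $b\times b$ matrix $J$, write $\bX_J=(X_1J,\dots,X_nJ)$. Keeping only the contribution of $\epsilon_t$ shows that
\begin{equation}\label{pd}
\E X_tJJ^\top X_t^\top\succeq\sigma_\epsilon^2\sum_k\pi_k\|J^\top\bar C_k\|_F^2\,\bar R_k\bar R_k^\top .
\end{equation}
In particular $\Omega$ is positive definite, and by symmetry so is $\E X_t^\top X_t$. We need three lemmas.

\begin{lemma}\label{column}
In either version of Step 2, $\|(I-\widehat V\widehat V^\top)V\|=o_p(1)$.
\end{lemma}

\begin{proof}
For a $q\times n$ matrix $w=(w_1,\dots,w_n)$, put $Y'(w)=\sum_tY_t'w_t$ and $X(w)=\sum_tX_tV^\top w_t$. Let $e(w)=Y'(w)-\lambda'UX(w)$ be the noise part.

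The matrices $w$ of rank at most $b$ and unit Frobenius norm have a $1/8$-net of size at most $72^{(n+q+1)b}$ \citep[Lemma 3.1]{CP11}. A difference of two such matrices is a sum of two orthogonal matrices of rank at most $b$. So the supremum of a linear or bilinear form over this set is at most twice its maximum on the net. Gaussian and Bernstein tail bounds now give, uniformly over such $w$ and $w'$,
\[
\|U^\top e(w)\|=O_p(\sqrt{n+q}),\qquad \langle e(w),e(w')\rangle-p\langle w,w'\rangle=O_p\big(\sqrt{p(n+q)}+n+q\big).
\]
Also $\|X(w)\|=O_p(\sqrt n)$ uniformly. By (\ref{alpha}) and $q\le p$,
\begin{equation}\label{unif}
\langle Y'(w),Y'(w')\rangle-p\langle w,w'\rangle=\lambda'^2\langle X(w),X(w')\rangle+o_p(n\lambda'^2)
\end{equation}
uniformly. Take all $w_t$ and $w_t'$ in $\col\widetilde V$, and put $J=V^\top\widetilde V$. In spectral norm and uniformly in $\widetilde V$, we obtain
\begin{equation}\label{gram}
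Y'[\widetilde V]^\top Y'[\widetilde V]-pI=\lambda'^2\bX_J^\top\bX_J+o_p(n\lambda'^2).
\end{equation}

Version (a). Since $\bX_J$ has rank at most $a$, (\ref{gram}) shows that the squared criterion equals
\[
pa+\lambda'^2\sum_t\|X_tV^\top\|_F^2-\lambda'^2\sum_t\|X_tV^\top(I-\widetilde V\widetilde V^\top)\|_F^2+o_p(n\lambda'^2).
\]
The last sum vanishes when $\col\widetilde V=\col V$, so it is $o_p(n)$ at the maximizer. The claim follows because $\E X_t^\top X_t$ is positive definite.

Version (b). Let $\bar X=\E X_t$ and $\bar Y=n^{-1}\sum_tY_t'$. Taking $w_t$ and $w_t'$ constant in $t$ in (\ref{unif}) gives
\[
(n\bar Y^\top\bar Y-pI)/(n\lambda'^2)=V\bar X^\top\bar XV^\top+o_p(1).
\]
The leading term has rank at most $b$, so $\bar XV^\top(I-\widetilde V\widetilde V^\top)=o_p(1)$. Multiplying by $V\bar C_k$ yields $\bar X\bar C_k=\bar XJJ^\top\bar C_k+o_p(1)$. By Assumption E, every $\|J^\top\bar C_k\|$ is bounded away from zero w.p.a.1. By (\ref{pd}) and the ergodic theorem, so are the $a$ singular values of $\bX_J/\sqrt n$. By (\ref{gram}), the same holds for $\bX_JQ/\sqrt n$.

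Now apply (\ref{unif}) with $w_t$ equal to the $i$-th column of $\widetilde VQ_t$, for each $i\in[a]$, and with $w'$ of rank one. The stacked matrix in Step 2(b) is then within $o_p(n\lambda'^2)$, in spectral norm, of the stack of the matrices $\lambda'^2(\bX_JQ)^\top X_tV^\top$. The latter has row space $\col V$, and its $b$-th singular value is of order $n\lambda'^2$. The $\sin\Theta$ theorem finishes the proof.
\end{proof}

Steps 4--6 are unchanged when one orthogonal map is applied to all the $z_t$. We may therefore rotate the scores freely.

\begin{lemma}\label{scores}
After a common rotation, and on an enlarged probability space,
\[
z_t=\rho Tx_t+\xi_t+\nu_t,\qquad T=I+o_p(1),\qquad\max_t\|\nu_t\|=o_p(1),
\]
where the $\xi_t$ are i.i.d.\ $N(0,I_{ab})$ and independent of $(\omega_t)$.
\end{lemma}

\begin{proof}
Rotating the columns of $\widehat V$ or of $Q$ only rotates the scores. Use rotations that depend on $(X_t)$ and $Y'$ alone. By Lemma \ref{column} and (\ref{gram}), we may assume
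\[
J=V^\top\widehat V=I+o_p(1),\qquad\|Q-\bX_I^\top(n\Omega)^{-1/2}\|=o_p(1).
\]
Since $\max_t\|X_t\|=o_p(\sqrt n)$, this gives $\max_t\|Q_t\|=o_p(1)$.

Write $Y''[\widehat V]=\lambda''U\bX_J+\mathbf E$, where $\mathbf E$ is white and independent of $(\omega_t)$ and $Y'$. The matrix $G=\mathbf EQ$ is white, and $\widehat U=\lambda''U\bX_JQ+G$. With $\varsigma^2=p+n\lambda^2$,
\begin{gather*}
S^2=\varsigma^2\{\theta I+(1-\theta)\Omega+o_p(1)\},\qquad \widehat U^\top U=\lambda\sqrt n\{\Omega^{1/2}+o_p(1)\},\\
\widehat U^\top G-pI=O_p(\varsigma).
\end{gather*}
Let $G^*$ be a new independent white matrix, and put $\mathbf E^*=\mathbf E+(G^*-G)Q^\top$. Then $\mathbf E^*$ is white and independent of $(G,Y',(\omega_t))$. The matrix of all scores is
\[
\lambda''S^{-1}\widehat U^\top U\bX_J+S^{-1}\widehat U^\top\mathbf E^*+S^{-1}(\widehat U^\top G-pI-\widehat U^\top G^*)Q^\top .
\]
Since $\rho=\lambda^2\sqrt n/\varsigma$, the coefficient of $\bX_J$ is $\rho\{H+o_p(1)\}$. Since $\widehat US^{-1}$ has orthonormal columns, the second term is white and independent of $(\omega_t)$. The coefficient of $Q^\top$ is $O_p(1)$.
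\end{proof}

Define the quadratic polynomials
\begin{align*}
\ell_{ik}(y,y')&=\log\psi((i,P_{W_i}y),(k,P_{W_k}y')),\\
\widehat\ell_{ik}(y,y')&=\log\{\rho^r\widehat\psi_{ik}(\rho P_{\widehat W_i}y,\rho P_{\widehat W_k}y')\}.
\end{align*}

\begin{lemma}\label{fit}
After relabelling, the following hold.

(1) W.p.a.1, for all $t$, $\widetilde s_t\ne s_t$ implies $\rho\delta_t\le c_0\beta_t$.

(2) $\|P_{\widehat W_k}-P_{TW_k}\|=o_p(1/\rho)$ for each $k$.

(3) The coefficients of $\widehat\ell_{ik}$ converge in probability to those of $\ell_{ik}$.
\end{lemma}

\begin{proof}
(1) All statements in this part hold w.p.a.1. By ergodicity, each regime $k$ has $r$ dates at which $\|\xi_t\|\le1$ and the $x_t$ lie within $1/(2r)$ of the respective vectors of a fixed orthonormal basis of $W_k$. The scores at these dates span a subspace within $c_0/\rho$ of $TW_k$. The minimum in Step 4 is therefore at most $c_0\sum_t\beta_t^2\le c_0n$, and so
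\begin{equation}\label{basic}
\frac1n\sum_t\min_k\dist(Tx_t,\widetilde W_k)^2\le c_0\rho^{-2}.
\end{equation}

For unit vectors $v\in W_i$, conditional normality gives $\PP(s_t=i,|v^\top x_t|\le2c)\le c_0c$. Apply the ergodic theorem to a Lipschitz cutoff on a finite net of such $v$. For a small fixed $c$, this shows that
\[
\#\{t:s_t=i,\ |v^\top x_t|\le c\}\le n\pi_i/(2M)\quad\text{for all unit }v\in W_i .
\]
Let $e_{ik}$ be the norm of $(I-P_{\widetilde W_k})T$ restricted to $W_i$, and let $v_k$ be a leading right singular vector. When $s_t=i$, we have $\dist(Tx_t,\widetilde W_k)\ge e_{ik}|v_k^\top x_t|$. At least $n\pi_i/3$ dates in regime $i$ satisfy $|v_k^\top x_t|>c$ for all $k$. Hence (\ref{basic}) gives $\min_ke_{ik}\le c_0/\rho$.

The $W_i$ are distinct and have the same dimension. After relabelling, we thus have $\|P_{\widetilde W_k}-P_{TW_k}\|\le c_0/\rho$ for all $k$. It follows that
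\begin{equation}\label{near}
\dist(z_t,TW_k)\le c_0\beta_t\quad\text{whenever }k\in\{s_t,\widetilde s_t\},
\end{equation}
which proves (1).

(2) By (1) and Lemma \ref{small}(2),
\begin{equation}\label{few}
n^{-1}\sum_t(\beta_t^*)^2I_{(\widetilde s_t\ne s_t)}=o_p(1).
\end{equation}
Hence $\widehat\Sigma_k=(n\rho^2)^{-1}\sum_{\widetilde s_t=k}z_tz_t^\top$ converges in probability to $\E[x_tx_t^\top I_{(s_t=k)}]$, which has rank $r$. Put $P=P_{TW_k}$. By (\ref{near}) and (\ref{few}), replacing $\widetilde s_t$ by $s_t$ changes $(I-P)\widehat\Sigma_kP$ by $o_p(1/\rho)$. After the replacement, this matrix equals
\[
\frac1{n\rho^2}(I-P)\sum_{s_t=k}(\xi_t+\nu_t)(\rho Tx_t+\xi_t+\nu_t)^\top P=o_p(1/\rho),
\]
because $n^{-1}\sum_{s_t=k}\xi_tx_t^\top=o_p(1)$. The $\sin\Theta$ theorem gives (2).

(3) Consider the dates with preliminary labels $(i,k)$. By (\ref{few}) and ergodicity, their frequency converges to $\pi_ip_{ik}$. The first two sample moments of $(z_{t-1},z_t)/\rho$ over these dates converge to the moments of $(x_{t-1},x_t)$ given $(s_{t-1},s_t)=(i,k)$. The limiting covariance is nonsingular on $W_i\times W_k$, and the Gaussian regression is correctly specified. Together with (2), this proves (3).
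\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Step (1): \emph{Locating the errors.} The dates $1$ and $n$ are correct w.p.a.1, by Lemmas \ref{fit}(1) and \ref{small}(2). At the other dates, rule (\ref{rule}) maximizes
\[
\widehat G_t(k)=\widehat\ell_{\widetilde s_{t-1}k}(z_{t-1}/\rho,z_t/\rho)+\widehat\ell_{k\widetilde s_{t+1}}(z_t/\rho,z_{t+1}/\rho)-\tfrac12\dist(z_t,\widehat W_k)^2 .
\]
W.p.a.1, for all $t$ and $k$, the first two terms are bounded in absolute value by $c_0(\beta_t^*)^2$, and $\dist(z_t,\widehat W_{s_t})\le c_0\beta_t$. So there is a fixed $c_1$ such that, w.p.a.1, $\widehat s_t=j\ne s_t$ implies $\rho\dist(x_t,W_j)\le c_1\beta_t^*$. Take $c_1$ at least as large as the constant in Lemma \ref{fit}(1).

Fix $K\ge1$ and $\eta>0$, and define the exceptional event
\[
A_t'=\{\rho\delta_t\le c_1\beta_t^*,\ \beta_t^*>K\}\ \cup\ \{\rho\delta_t\le c_1K,\ \rho\min(\delta_{t-1},\delta_{t+1})\le c_1K\}.
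\]
By Lemma \ref{small}, $\limsup\rho^d\PP(A_t')\le c_0/K$, with $c_0$ independent of $K$.

At an error $\widehat s_t=j$ outside $A_t'$, we have $\beta_t^*\le K$, and both neighbouring preliminary labels are correct. For $k\in\{s_t,j\}$, the vector $e=\rho(I-P_{W_k})x_t$ has norm at most $c_1K$. By Lemmas \ref{scores} and \ref{fit}(2), uniformly over such dates,
\[
\dist(z_t,\widehat W_k)=\dist(Te+\xi_t,TW_k)+o_p(1)=\dist(\rho x_t+\xi_t,W_k)+o_p(1).
\]
With Lemma \ref{fit}(3), it follows that $\widehat G_t(k)=G_t(k)+o_p(1)$ uniformly, where
\[
G_t(k)=\ell_{s_{t-1}k}(x_{t-1},x_t)+\ell_{ks_{t+1}}(x_t,x_{t+1})-\tfrac12\dist(\rho x_t+\xi_t,W_k)^2 .
\]
Let $A_t$ be the event that $x_{t-1},x_t,x_{t+1},\xi_t$ all have norm at most $K$ and that some $j\ne s_t$ satisfies
\[
\rho\dist(x_t,W_j)\le c_1K,\qquad G_t(j)\ge G_t(s_t)-\eta .
\]
We have shown that, w.p.a.1,
\begin{equation}\label{count}
L(\widehat s)\le\sum_tI_{A_t}+\sum_tI_{A_t'} .
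\end{equation}

Step (2): \emph{The probability of $A_t$.} Pairs $(j,k)$ with $s_t=k$ and $d_{jk}>d$ contribute $o(\rho^{-d})$, by Lemma \ref{small}(1). Group the remaining $j$ according to $D=W_j\cap W_k\in\mathcal D$. Substitute $x_t=x+u/\rho$, with $x\in D$ and $u\in W_k\cap D^\perp$, and put $z=u+P_{D^\perp}\xi_t$. The Jacobian is $\rho^{-d}$, and on the event in question all variables lie in a fixed bounded set.

For $j\in I_D$ we have $\dist(\rho x_t+\xi_t,W_j)=\dist(z,W_j)$, so $G_t(j)-G_t(k)\to\log(g_j/g_k)$ pointwise. Apply the reverse Fatou lemma on the bounded set, and then let $\eta\downarrow0$. Dropping the bounds and using (\ref{conv}) gives
\[
\lim_{\eta\downarrow0}\limsup_n\rho^d\PP(A_t)\le\sum_{D\in\mathcal D}\sum_{k\in I_D}\int g_k\,I_{(g_k\le\max_{j\in I_D\setminus\{k\}}g_j)}=\kappa .
\]
For the last equality, note that $\log(g_j/g_k)$ is a nonconstant quadratic in $z$, so ties have measure zero.

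Step (3): \emph{Conclusion.} Apply Lemma \ref{poisson} to the first sum in (\ref{count}). The second sum has mean at most $\{c_0/K+o(1)\}\mu_n$, and Markov's inequality controls it. Letting first $\eta\downarrow0$ and then $K\to\infty$ proves both parts.
\end{proof}

\section{Details for Theorem 3 and Corollary 1}

\begin{proof}[Proof of Theorem \ref{barrier}]
We use the second moment method, as in the spiked tensor analysis of \citet{MRZ15}. Condition on $(s_t,X_t)_{t\le n}$ with $\sum_t\|X_t\|_F^2\le c_0n$, which holds w.p.a.1. Let $(U',V')$ be an independent copy of $(U,V)$. The $\chi^2$ divergence of the data from white noise satisfies
\begin{align*}
1+\chi^2&=\E\exp\Big(\lambda^2\sum_t\langle UX_tV^\top,U'X_tV'^\top\rangle\Big)\\
&\le\E\exp\big\{h_n\big(p\|U^\top U'\|_F^2+q\|V^\top V'\|_F^2\big)\big\},\qquad h_n=c_0n\lambda^2/\sqrt{pq}\to0 .
\end{align*}
Each entry of $\sqrt p\,U^\top U'$ is distributed as a coordinate of a uniform point on the sphere of radius $\sqrt p$ in $\R^p$. Its even moments are at most the standard normal ones, and the same holds for $\sqrt q\,V^\top V'$. H\"older's inequality bounds the last expectation by $(1-2a^2h_n)^{-1/2}(1-2b^2h_n)^{-1/2}\to1$. This proves the first claim.

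For any deterministic path $(j_t)$, the count $\sum_tI_{(s_t=j_t)}$ has mean at most $n\max_k\pi_k$. Its variance is at most $c_0n$, since $(s_t)$ mixes geometrically. Chebyshev's inequality and a union bound over permutations give the second claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{exact}]
(1) If $n\rho^{-d}\to0$, then $\rho\to\infty$. Sufficiency follows from Theorem \ref{upper}, applied along subsequences on which $\theta$ exists. Theorem \ref{barrier} covers the case $n\lambda^2/\sqrt{pq}\to0$.

Suppose now that $n\rho^{-d}\ge c>0$ along a subsequence. Increase $\lambda$ until $n\rho^{-d}=c$. This cannot decrease $\mathcal P_n(0)$, because weaker data can be simulated by adding noise and rescaling. Then $\rho\to\infty$, and Theorem \ref{lower} gives $\limsup\mathcal P_n(0)\le e^{-\kappa c}<1$ along a further subsequence.

(2) Here $\rho^2\asymp pq$ and $n\lambda^2/\sqrt{pq}\to\infty$, so (1) applies.

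(3) If $\lambda^{d+2}/p\to\infty$, choose $n$ with $1+p/\lambda^2\ll n\ll\lambda^d$. Then $\rho\sim\lambda$ and $n\lambda^2\gg p\ge\sqrt{pq}$, so (1) applies. Conversely, for $d\ge2$ and every $n$,
\[
n\rho^{-d}=n\lambda^{-d}\Big(1+\frac p{n\lambda^2}\Big)^{d/2}\ge\frac p{\lambda^{d+2}} .
\]
By (1), recoverability forces the right-hand side to tend to zero.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Barigozzi and Massacci(2025)]{BM25} Barigozzi, M. and Massacci, D. (2025). Modelling large dimensional datasets with Markov switching factor models. \emph{Journal of Econometrics} 247. arXiv:2210.09828.
\bibitem[Cand\`es and Plan(2011)]{CP11} Cand\`es, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory} 57.
\bibitem[He et al.(2024)]{HKYZZ24} He, Y., Kong, X., Yu, L., Zhang, X. and Zhao, C. (2024). Matrix factor analysis: from least squares to iterative projection. \emph{Journal of Business \& Economic Statistics} 42.
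\bibitem[Huang et al.(2016)]{HQC16} Huang, J., Qiu, Q. and Calderbank, R. (2016). The role of principal angles in subspace classification. \emph{IEEE Transactions on Signal Processing} 64.
\bibitem[Kaddouri and Ndaoud(2026)]{KN26} Kaddouri, I. and Ndaoud, M. (2026). Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123.
\bibitem[Liu and Chen(2016)]{LC16} Liu, X. and Chen, R. (2016). Regime-switching factor models for high-dimensional time series. \emph{Statistica Sinica} 26.
\bibitem[Montanari et al.(2015)]{MRZ15} Montanari, A., Reichman, D. and Zeitouni, O. (2015). On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. \emph{Advances in Neural Information Processing Systems} 28.
\bibitem[Ndaoud(2022)]{N22} Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Annals of Statistics} 50.
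\bibitem[Nokleby et al.(2015)]{NRC15} Nokleby, M., Rodrigues, M. and Calderbank, R. (2015). Discrimination on the Grassmann manifold: fundamental limits of subspace classifiers. \emph{IEEE Transactions on Information Theory} 61.
\bibitem[Tierney(1994)]{T94} Tierney, L. (1994). Markov chains for exploring posterior distributions. \emph{Annals of Statistics} 22.
\bibitem[Urga and Wang(2024)]{UW24} Urga, G. and Wang, F. (2024). Estimation and inference for high dimensional factor model with regime switching. \emph{Journal of Econometrics} 241. arXiv:2205.12126.
\bibitem[Wang et al.(2019)]{WLC19} Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. \emph{Journal of Econometrics} 208.
\bibitem[Yu et al.(2022)]{YHKZ22} Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. \emph{Journal of Econometrics} 229.
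\bibitem[Yuan et al.(2025)]{YXKG25} Yuan, C., Xu, S., Kong, X. and Guo, J. (2025). A Markov-switching dynamic matrix factor model for the high-dimensional matrix time series. arXiv:2512.20005.
\bibitem[Zhang and Xia(2018)]{ZX18} Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. \emph{IEEE Transactions on Information Theory} 64.
\end{thebibliography}

\end{document}
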